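\documentclass{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\G}{\mathbb G}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{THE OPTIMAL CORE SIZE FOR KRONECKER PRODUCT SVD APPROXIMATION OF BLURRING MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garvey, Meng and Nagy approximate the truncated SVD of an $N\times N$ blurring matrix by selecting $m$ columns from Kronecker products of orthogonal matrices and factoring an $m\times m$ core. We ask how large $m$ must be for the spectral error to be comparable to the optimal rank-$k$ error $\sigma_{k+1}$. We assume zero boundary conditions and a centered point-spread function no larger than the image. If $\sigma_1\le\kappa\sigma_{k+1}$, an explicit basis attains error $8\sigma_{k+1}$ with $m=O(k\min\{\log^2(e\kappa),\log^4N\})$. For $N^\theta\le k\le N^{1-\theta}$, with $\theta>0$ fixed and $N,\kappa$ sufficiently large, we find the worst-case core size up to constant factors. It has order $k\log^2\kappa$ when $\kappa$ is at most a fixed power of $N$, and order $k\log^4N$ when $\kappa$ is unrestricted. The bounds also match between these regimes. The lower bound uses nonnegative point-spread functions and allows the orthogonal factors to depend arbitrarily on the matrix.
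\end{abstract}

\section{Introduction}

Image deblurring seeks an $n\times n$ image $x$ from noisy data $d=Kx+e$. The matrix $K$ has order $N=n^2$, and its singular values $\sigma_1\ge\sigma_2\ge\cdots$ typically decay toward zero. The truncated singular value decomposition (TSVD) regularizes the problem by replacing $K$ with a best rank-$k$ approximation, whose error in the spectral norm is $\sigma_{k+1}$. Throughout, a \emph{blurring matrix} is a matrix
\[
K=\big(p(x-y)\big)_{x,y\in\{0,\dots,n-1\}^2},
\]
where the point-spread function (PSF) $p:\Z^2\to\R$ vanishes outside $[-n/2,n/2]^2$. This is spatially invariant blur with zero boundary conditions and a centered PSF no larger than the image.

Useful values of $k$ are so large that even storing $k$ singular vectors is expensive. Garvey, Meng and Nagy \cite{GMN} avoid this cost with approximations of the form
\begin{equation}\label{format}
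\widehat K=(U_A\otimes U_B)_{\Omega'}\;T\;(V_A\otimes V_B)_{\Omega}^{*}.
\end{equation}
The four factors are $n\times n$ orthogonal matrices, each subscript selects $m$ columns, and the \emph{core} $T$ is an $m\times m$ matrix. An SVD of the core gives an SVD of $\widehat K$, and the storage is $O(n^2+m^2)$. In \cite{GMN} the factors are the singular vectors of the leading term of a Kronecker sum $K=\sum_{i=1}^rA_i\otimes B_i$. To improve accuracy, the authors suggest computing with a core larger than the desired rank and then truncating.

How much larger must the core be? With the factors of \cite{GMN}, it can be necessary to take $m=N$ (Section~\ref{sec:leading}). We therefore ask what the best possible factors achieve. Suppose that $\sigma_1\le\kappa\sigma_{k+1}$, where $\kappa=\infty$ means that nothing is assumed, and put
\begin{equation}\label{Phi}
J=\log\frac{eN}{k},\qquad L=\min\{\log(e\kappa),\sqrt k\},\qquad \Phi=J\log\Big(1+\frac LJ\Big).
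\end{equation}
Theorem~\ref{upper} gives, for every blurring matrix, an approximation \eqref{format} of rank at most $k$ with error at most $8\sigma_{k+1}$ and
\[
m=O(k\Phi^2).
\]
Theorem~\ref{lower} shows that this order cannot be improved when $N^\theta\le k\le N^{1-\theta}$ and $N,\kappa$ are sufficiently large. This remains true if the factors, the columns and the core are all optimized for $K$, and if the error factor is relaxed to a small power of $\min\{\kappa,N\}$.

In this range the necessary oversampling $m/k$ grows like $\log^2\kappa$ as long as $\kappa$ is polynomial in $N$. It then grows like $\log^2N\,\log^2(\log\kappa/\log N)$, and saturates at $\log^4N$. With periodic boundary conditions, by contrast, complex Fourier factors give the exact TSVD with $m=k$.

Section~\ref{sec:symbol} relates the singular values of $K$ to its symbol. Section~\ref{sec:method} constructs and analyzes the approximation, and Section~\ref{sec:lower} proves the lower bounds. Earlier work and the origins of our tools are discussed in Section~\ref{sec:related}. The letters $c,C$ denote positive absolute constants that may change between occurrences.

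\section{Symbols and Singular Values}\label{sec:symbol}

Fix an integer $\nu\in[2n,4n)$. Let $\T=\R/\nu\Z$, and let $\G=(\Z/\nu\Z)^2$ be the integer grid in $\T^2$. We write $|\xi|$ for the distance to $0$, using the maximum norm on $\T^2$. The transform of $u\in\C^n$ and the symbol of $K$ are
\[
\hat u(\xi)=\nu^{-1/2}\sum_{x=0}^{n-1}u(x)e^{2\pi ix\xi/\nu},\qquad
f(\xi)=\sum_{x\in\Z^2}p(x)e^{2\pi ix\cdot\xi/\nu}.
\]
Images are transformed in both variables, so that $u\otimes v$ has transform $\hat u(\xi_1)\hat v(\xi_2)$. The matrix $K$ is a principal submatrix of the two-level circulant with eigenvalues $f(\xi)$, $\xi\in\G$. For every image $z$,
\begin{equation}\label{parseval}
\|z\|^2=\sum_{\G}|\hat z|^2,\qquad \|Kz\|^2\le\sum_{\G}|f\hat z|^2,\qquad z^*Kz=\int_{\T^2}f|\hat z|^2 .
\end{equation}
We will also use the kernels
\begin{equation}\label{dirichlet}
\D_d(\xi)=\frac1d\sum_{x=0}^{d-1}e^{2\pi ix\xi/\nu},\qquad |\D_d(\xi)|\le\min\Big\{1,\frac{\nu}{2d|\xi|}\Big\}.
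\end{equation}
Until Section~\ref{sec:entropy} we take $\nu=2n$.

\begin{lemma}\label{distribution}
We have $\max|f|\le4\sigma_1$. The set $\{|f|>4\sigma_{k+1}\}$ has area at most $36k$ and contains at most $36k$ points of $\G$.
\end{lemma}

\begin{proof}
Let $A$ be an $n\times n$ Toeplitz matrix of half-bandwidth $b=\lfloor n/2\rfloor$. Periodizing its diagonals modulo $n$ adds two corner blocks and produces a circulant. The block added in position $[0,b)\times[n-b,n)$ is a copy of the block $[b,2b)\times[0,b)$ of $A$. The block added in position $[n-b,n)\times[0,b)$ is a copy of the block $[0,b)\times[b,2b)$. Thus the circulant equals
\[
A+E_1AF_1+E_2AF_2=E(I_3\otimes A)F,
\]
where $E_i,F_i$ are partial permutation matrices independent of $A$. The two corners occupy disjoint rows and disjoint columns, so $\|E\|,\|F\|\le\sqrt2$.

The matrix $K$ is a sum of Kronecker products of such Toeplitz matrices. Hence its periodization has the form $E'(I_9\otimes K)F'$ with $\|E'\|,\|F'\|\le2$. The periodization is normal, with eigenvalues $f(\xi)$ for $\xi\in2\Z^2/\nu\Z^2$. These are therefore at most $4\sigma_1$ in modulus, and at most $9k$ of them exceed $4\sigma_{k+1}$ in modulus.

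Translating $f$ conjugates $K$ by a diagonal unitary matrix, so the same holds on every translate of $2\Z^2$. Integrate over the translates in $[0,2)^2$, or sum over the four integer translates.
\end{proof}

The trigonometric Remez inequality \cite[Theorem 5.1.2]{BE} concerns a real $2\pi$-periodic trigonometric polynomial of degree at most $d$. It states that if the modulus exceeds $1$ on a set of length at most $s\le\pi/2$ per period, then the modulus is at most $e^{4ds}$ everywhere. It extends to complex polynomials by taking real parts of unimodular multiples.

\begin{lemma}\label{remez}
Let $g$ be a trigonometric polynomial on $\T^2$ of degree at most $2n$ in each variable. If $\max|g|\ge e^h$ with $h>0$, then $\{|g|>1\}$ has area at least $\min\{h/(16\pi),\,n/2\}^2$.
\end{lemma}

\begin{proof}
Put $\ell=\min\{h/(16\pi),n/2\}$. On the horizontal line through a maximum point, the Remez inequality gives $|g|>e^{h/2}$ on a set of length at least $\ell$. On the vertical line through each point of this set, it gives $|g|>1$ on a set of length at least $\ell$.
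\end{proof}

\section{Method}\label{sec:method}

We use a single orthogonal matrix $W$ for all four factors in \eqref{format}. It depends on two integers $q$ and $H$, and is built from a pair of filters.

Daubechies \cite{Dau} constructed trigonometric polynomials $\alpha_0,\beta_0$ of degree at most $2q$ with the following properties. The first vanishes to order $q$ at $\pi$, the second vanishes to order $q$ at $0$, and the matrix with rows $(\alpha_0(t),\alpha_0(t+\pi))$ and $(\beta_0(t),\beta_0(t+\pi))$ is unitary for real $t$. We compose them with the entire function
\[
\tau(t)=\gamma\int_0^t\exp\big(-\cosh(2H\cos s)\big)\,ds,
\]
where $\gamma$ is chosen so that $\tau(\pi)=\pi$. Set $\alpha=\alpha_0\circ\tau$ and $\beta=\beta_0\circ\tau$. Since $\tau(t+\pi)=\tau(t)+\pi$, these filters are $2\pi$-periodic and have the same unitarity property.

Let $n_j=\lfloor n/2^{j+1}\rfloor$. Given $u\in\R^n$, put $v_0(x)=u(x)+iu(x+n_0)$ for $0\le x<n_0$. For each $j\ge1$ with $n_j\ge1$, define
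\begin{equation}\label{cascade}
\begin{bmatrix}v_j(x)\\ d_j(x)\end{bmatrix}
=\begin{bmatrix}\alpha(t)&\alpha(t+\pi)\\ \beta(t)&\beta(t+\pi)\end{bmatrix}
\begin{bmatrix}v_{j-1}(x)\\ v_{j-1}(x+n_j)\end{bmatrix},
\qquad t=\frac{\pi x}{n_j},\quad 0\le x<n_j .
\end{equation}
The outputs of \emph{scale} $j\ge1$ are the Fourier coefficients
\[
\tilde d_j(a)=n_j^{-1/2}\sum_{x=0}^{n_j-1}d_j(x)e^{-2\pi iax/n_j},\qquad 0\le a<n_j.
\]
Whenever $n_j$ is odd, $j\ge0$, the last entry of $v_j$ is a \emph{leftover} output of scale $j$. If $n$ is odd, the last entry of $u$ is a real leftover of scale $0$.

Every step is a bijective isometry. The real and imaginary parts of the outputs are therefore the coordinates of $u$ in an orthonormal basis of $\R^n$. These basis vectors are the columns of $W$.

We partition the basis into \emph{blocks}. At each scale, split the indices $a$ into consecutive runs of length $qH$, the last run possibly being shorter. Each run gives one block, and so does each leftover. A block $\B$ thus has at most $2qH$ vectors. Write $j_\B$ for its scale. A \emph{tile} $Q=\B\otimes\B'$ consists of all Kronecker products of vectors from two blocks. Define
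\[
\phi_\B(\xi)=\Big(\sum_{w\in\B}|\hat w(\xi)|^2\Big)^{1/2}\le1,\qquad
\phi_Q(\xi)=\phi_\B(\xi_1)\phi_{\B'}(\xi_2).
\]

Scale $K$ so that $4\sigma_{k+1}=1$. With absolute constants $C_1$ and $\eta$ to be fixed below, the approximation is obtained as follows.
\begin{enumerate}
\item Set $q=\lceil C_1\min\{L,J\}\rceil$. Let $H$ be the least integer with $H\ge H_0$ and $q2^H\ge C_1L$, where $H_0$ is the constant of Lemma~\ref{local}. Form $W$.
\item Find $S=\{\xi\in\G:|f(\xi)|>1.1\}$.
\item Let $\Omega$ be the union of the tiles $Q$ for which
\begin{equation}\label{select}
\sum_{\xi\in S}|f(\xi)|^2\phi_Q(\xi)>\eta .
\end{equation}
\item Take $\Omega'=\Omega$, and let $T$ be the rank-$k$ TSVD of $(W\otimes W)_\Omega^TK(W\otimes W)_\Omega$.
\end{enumerate}

\subsection{Time Complexity Analysis}

Given the filter values in \eqref{cascade}, FFTs produce $W$ and the grid values of $f$ and all $\phi_\B$ in $O(n^2\log n)$ operations. All the sums \eqref{select} are obtained from two matrix products, in $O(n^3)$ operations. If $K=\sum_{i=1}^rA_i\otimes B_i$, the core is assembled from the matrices $W^TA_iW$ and $W^TB_iW$ as in \cite{GMN}. The total is $O(n^3r+m^2r+m^3)$, which is the cost of the method of \cite{GMN} at the same core size.

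The scaling uses $\sigma_{k+1}$. If an upper bound $\lambda$ for it is used instead, the analysis below gives the same bound on $m$, with error $8\lambda$.

\subsection{Approximation Quality}

We first show that each block is localized in frequency. Put
\[
\psi(t)=\min\{t,2^H\}+\log(1+t).
\]

\begin{lemma}\label{local}
There are absolute constants $q_0,H_0,C_0$ such that, if $q\ge q_0$ and $H_0\le H\le e^q$, there are functions $D_\B:\T\to\{0,1,2,\dots\}$ with the following properties.
\begin{itemize}
\item[(a)] For each $s\ge0$, at most $Cn2^{-s}$ basis vectors have scale greater than $s$.
\item[(b)] If $D\ge0$ and $I$ is an arc of length at most $DqH$, then at most $C(1+D)$ blocks of any one scale satisfy $\min_ID_\B\le D$.
\item[(c)] $\phi_\B(\xi)\le C\exp\big(-cj_\B-cq\,\psi(D_\B(\xi))\big)$ for all $\xi\in\T$.
\item[(d)] $\sum_Q\phi_Q(\xi)^{1/2}\le C_0$ for all $\xi\in\T^2$.
\end{itemize}
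\end{lemma}

\begin{proof}
Part (a) follows from $n_j\le n2^{-j-1}$. For a run $\B$ of scale $j$, let $\ell_j=qH\nu/n_j$ and
\[
D_\B(\xi)=\Big\lfloor\frac1{64\ell_j}\min_{a,\pm}\Big|\pm\xi-\frac{\nu a}{n_j}\Big|\Big\rfloor,
\]
where $a$ ranges over the run. For leftovers let $D_\B=0$. Consecutive runs start at frequencies $\ell_j\ge qH$ apart, which gives (b).

\emph{Filter estimates.} The integrand defining $\tau$ is at least $e^{-\cosh1}$ when $s$ is real and $|s-\pi/2|\le1/(2H)$. Hence $\gamma\le15H$. In the strip $|\im t|\le1/(4H)$ we have $|\im(2H\cos t)|<\pi/3$, and so
\[
|\tau'(t)|\le15H\exp\big(-\tfrac14e^{2H|\cos\re t|}\big).
\]
The polynomials $\alpha_0,\beta_0$ are bounded by $1$ on $\R$, hence by $e^{2q|\im z|}$ on $\C$. The Schwarz lemma gives $|\beta_0(z)|,|\alpha_0(\pi+z)|\le(e^2|z|)^q$ for $|z|\le1$. If $H_0$ is large enough, it follows that in the strip
\begin{align}
|\alpha(t)|,\ |\beta(t)|&\le e^{30qH|\im t|},\label{F1}\\
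|\alpha(\pi+t)|,\ |\beta(t)|&\le e^{-q2^H}|t|^q\qquad\text{if }|\re t|\le\pi/3.\label{F2}
\end{align}

\emph{Reduction to one exponential.} Let $\omega=2\pi\xi/\nu$. Then $\nu\phi_\B(\xi)^2$ is the sum of the squared outputs in $\B$ for the two inputs $u=\cos\omega x$ and $u=\sin\omega x$. For either input, $v_0$ is a combination of $e^{\pm i\omega x}$ with coefficients of modulus at most $1$. The recursion \eqref{cascade} is complex linear, and (c) is trivial for the leftover of $u$. So it suffices to bound the outputs for $v_0(x)=e^{i\omega x}$.

\emph{Decay in scale.} One step of \eqref{cascade} increases the maximum modulus by a factor of at most $\sqrt2$. Over two steps, an entry of $v_{j+1}$ is a combination of four entries of $v_{j-1}$, with coefficients whose squared moduli sum to $1$. These coefficients contain, as factors, the values of $\alpha$ at
\[
t,\qquad t+\pi,\qquad t+\pi n_{j+1}/n_j,\qquad t+\pi n_{j+1}/n_j+\pi .
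\]
Since $1/3\le n_{j+1}/n_j\le1/2$, one of these angles is within $\pi/3$ of $\pi$ modulo $2\pi$. By \eqref{F2}, its coefficient has modulus at most $0.1$. Two steps therefore increase the maximum by a factor of at most $\sqrt3+0.1<1.9$. Consequently the outputs of scale $j$ have total norm at most
\begin{equation}\label{scale}
C\sqrt n\,(0.95)^{j/2}.
\end{equation}

\emph{Decay in frequency.} We have $v_j(x)=F_j(x)e^{i\omega x}$, where $F_0=1$ and
\[
F_j(x)=\alpha(\pi x/n_j)F_{j-1}(x)+e^{i\omega n_j}\alpha(\pi x/n_j+\pi)F_{j-1}(x+n_j).
\]
These functions are entire. Let $g(x)=\beta(\pi x/n_j)F_{j-1}(x)$, and let $\lambda\in[0,2\pi)$ be congruent to $\omega-2\pi a/n_j$. Then
\[
\tilde d_j(a)=n_j^{-1/2}\sum_{x=0}^{2n_j-1}g(x)e^{i\lambda x}.
\]
Put $Y=n_j/(4\pi H)$. Since $n_l\ge2^{j-l}n_j$ for $l\le j$, estimate \eqref{F1} gives $|F_{j-1}|\le2^je^{7.5q}$ and $|g|\le2^je^{15q}$ on $|\im x|\le Y$. If in addition $\re x\in\{0,2n_j\}$, then \eqref{F2} gives
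\[
|g(x)|\le2^je^{15q}e^{-q2^H}\big(|\im x|/Y\big)^q.
\]

The sum defining $\tilde d_j(a)$ is the integral of $g(x)e^{i\lambda x}/(e^{2\pi ix}-1)$ around the rectangle $[0,2n_j]\times[-Y,Y]$. The singularities at $0$ and $2n_j$ are removable, because $g$ vanishes there. With $\delta=\min\{\lambda,2\pi-\lambda\}$ and $s=|\im x|$,
\[
\Big|\frac{e^{i\lambda x}}{e^{2\pi ix}-1}\Big|\le e^{-\delta s}\Big(1+\frac1{2\pi s}\Big).
\]
Suppose that $a$ belongs to a run with $D=D_\B(\xi)\ge1$. Then $t:=\delta Y/q\ge32D$, and in particular $Y\ge1$. Moreover,
\[
\int_0^\infty(s/Y)^qe^{-\delta s}\Big(1+\frac1{2\pi s}\Big)ds\le t^{-q}(\delta^{-1}+1)\le2Yt^{-q}.
\]
Adding the horizontal and vertical sides, we obtain
\[
|\tilde d_j(a)|\le C\sqrt n\,2^je^{15q}\big(e^{-qt}+e^{-q2^H}t^{-q}\big).
\]
The run has at most $qH\le e^{2q}$ indices. Since $t\ge32D$ and $H_0$ is large, its outputs have norm at most $C\sqrt n\,2^je^{-q\psi(D)/4}$. The geometric mean of this bound and \eqref{scale}, with weights $0.01$ and $0.99$, proves (c). When $D=0$, (c) follows from \eqref{scale} alone.

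Finally, choose $q_0$ so that $cq_0\ge6$, where $c$ is the constant in (c). By (b) and (c),
\[
\sum_\B\phi_\B^{1/2}\le C\sum_{j\ge0}\sum_{D\ge0}e^{-cj/2}(1+D)^{-2}\le C.
\]
Multiplying the bounds in the two variables gives (d).
\end{proof}

\begin{theorem}\label{upper}
Let $K$ be a blurring matrix, let $1\le k<N$ and $1\le\kappa\le\infty$, and suppose $\sigma_1\le\kappa\sigma_{k+1}$. Then there is an approximation \eqref{format} of rank at most $k$ with
\[
\|K-\widehat K\|\le8\sigma_{k+1},\qquad m\le Ck\Phi^2 .
\]
All four factors equal one real orthogonal matrix, which depends only on $n$, $k$ and $\kappa$.
\end{theorem}

\begin{proof}
The parameters in Step 1 satisfy $qH\le C\Phi$. If $144k(qH)^2\ge N$, we may take identity factors, $m=N$ and the exact TSVD. So assume $144k(qH)^2<N$. We take $C_1\ge\max\{q_0,H_0\}$. If $L\le J$ then $H=H_0\le e^q$, and otherwise $H<N/k\le e^J\le e^q$. Thus Lemma~\ref{local} applies.

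If $\sigma_{k+1}=0$, then $f$ vanishes on a set of positive area by Lemma~\ref{distribution}, so $K=0$. Otherwise normalize $4\sigma_{k+1}=1$. The set $G=\{|f|>1\}$ has area at most $36k<(n/2)^2$, and $|S|\le36k$. On $\{|f|\ge1\}$ define the height $h=\log|f|$. Lemmas~\ref{distribution} and \ref{remez} give
\begin{equation}\label{height}
h\le\min\{\log\kappa,\,96\pi\sqrt k\}\le96\pi L.
\end{equation}

\emph{The error.} Set $\eta=1/(100C_0)$, and let $P$ be the orthogonal projection onto the selected columns. Write $z\in\ker P$ as an orthogonal sum of components $z_Q$ in the unselected tiles. Since $|\hat z_Q|\le\phi_Q\|z_Q\|$, the Cauchy--Schwarz inequality and (d) give $|\hat z|^2\le C_0\sum_Q\phi_Q\|z_Q\|^2$. Splitting the sum in \eqref{parseval} into $\G\setminus S$ and $S$, we find
\[
\|Kz\|^2\le(1.21+C_0\eta)\|z\|^2=1.22\|z\|^2 .
\]
The same holds for $K^T$, whose symbol is $\bar f$. The two terms of $K-PKP=(I-P)K+PK(I-P)$ have orthogonal ranges, so $\|K-PKP\|^2\le2.44$. Truncation adds at most $\sigma_{k+1}(PKP)\le1/4$. The total is less than $2=8\sigma_{k+1}$.

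\emph{Two types of selected tiles.} A tile satisfying \eqref{select} satisfies at least one of
\[
\text{(i) }\sum_{\xi\in S}\phi_Q(\xi)^{1/2}>\eta,\qquad
\text{(ii) }|f(\xi)|^4\phi_Q(\xi)>1\ \text{ for some }\xi\in S.
\]
By (d), at most $C_0|S|/\eta\le Ck$ tiles have type (i).

If $Q=\B\otimes\B'$ has type (ii), then $\phi_\B(\xi_1)>e^{-4h(\xi)}$. Since $h(\xi)\ge\log1.1$, part (c) gives $j_\B+q\psi(D_\B(\xi_1))\le C_2h(\xi)$ with an absolute constant $C_2\ge1$. Fix $C_1>96\pi C_2$, so that $C_2h<q2^H$ by \eqref{height}. Then
\begin{equation}\label{near}
j_\B\le C_2h(\xi),\qquad D_\B(\xi_1)\le C_2h(\xi)/q,
\end{equation}
and likewise for $\B'$ and $\xi_2$.

\emph{Grouping $S$ into peaks.} Put $\rho=6H(q+h)$. We claim that there are points $\zeta_i$ with heights $h_i\ge\log1.1$ and
\begin{equation}\label{peaks}
\sum_ih_i^2\le Ck,
\end{equation}
such that every $\xi\in S$ satisfies $h(\xi)\le h_i$ and $|\xi-\zeta_i|\le6\rho(\zeta_i)$ for some $i$.

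To isolate a peak, we use the multiplier
\[
\chi(\xi)=\prod_{l=1}^H\big(\D_{d_l}(\xi_1)\D_{d_l}(\xi_2)\big)^{2^lq},\qquad d_l=\Big\lceil\frac n{H2^lq}\Big\rceil .
\]
It has degree at most $n$ in each variable, and $|\chi|\le\chi(0)=1$. If $0\le t\le q2^H$ and $|\xi|\ge6H(q+t)$, then $|\chi(\xi)|\le e^{-t}$. To see this, apply \eqref{dirichlet} to the least $l\ge1$ with $2^lq\ge t$.

For $\xi\in S$, let $\xi^*$ maximize $\rho(\zeta)-\frac12|\zeta-\xi|$ over $\{|f|\ge1\}$. Then $h(\xi^*)\ge h(\xi)$ and $|\xi^*-\xi|\le2\rho(\xi^*)$. Also
\[
\rho(\zeta)\le\rho(\xi^*)+\tfrac12|\zeta-\xi^*|\qquad(\zeta\in G).
\]
So a point $\zeta\in G$ outside the square of radius $2\rho(\xi^*)$ about $\xi^*$ satisfies $|\zeta-\xi^*|\ge\rho(\zeta)$. Therefore $|f(\zeta)\chi(\zeta-\xi^*)|$ exceeds $1$ only on the intersection of $G$ with this square. By Lemma~\ref{remez}, the intersection has area at least $(h(\xi^*)/16\pi)^2$.

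Go through these finitely many squares in order of decreasing radius, keeping each one that is disjoint from those already kept. The centers $\zeta_i$ of the kept squares satisfy \eqref{peaks}. Every square meets a kept square of at least the same radius, which proves the claim.

\emph{Counting.} By (a), the tiles with a scale greater than $\log_2(N/k)$ contain at most $Ck$ vectors in total. Consider the remaining tiles of type (ii) whose point $\xi$ is assigned to $\zeta_i$. By \eqref{height} and \eqref{near}, each of the two blocks has at most
\[
C\min\{h_i,J\}\le C\min\{h_i,q\}
\]
possible scales. By (b) and \eqref{near}, there are at most $C(1+h_i/q)$ possible blocks at each scale. This gives at most $Ch_i$ blocks in each variable, and hence at most $Ch_i^2$ tiles. By \eqref{peaks} there are at most $Ck$ such tiles altogether. Each tile has at most $4(qH)^2$ vectors, so $m\le Ck(qH)^2\le Ck\Phi^2$.
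\end{proof}

Since $\Phi\le\log(e\kappa)$, oversampling by $O(\log^2(e\kappa))$ suffices regardless of the image size. Since $\Phi\le J\log(1+\sqrt k)$, oversampling by $O(\log^4N)$ suffices regardless of the spectrum. Neither statement needs a singular value gap or a small Kronecker rank.

\section{Lower Bounds}\label{sec:lower}

The arguments in this section use only one feature of \eqref{format}: the matrix $\widehat K$ annihilates every column of $V_A\otimes V_B$ outside $\Omega$.

\subsection{Factors from the Leading Kronecker Term}\label{sec:leading}

The method of \cite{GMN} selects the columns that belong to the $m$ largest singular values of the Kronecker product nearest to $K$ in the Frobenius norm. Oversampling need not help with this choice.

\begin{proposition}
For all sufficiently large $n$, there is a blurring matrix with nonnegative PSF and Kronecker rank two for which this choice gives $\|K-\widehat K\|\ge c\sqrt k\,\sigma_{k+1}$ for all $m<N$ and $1\le k<N$.
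\end{proposition}

\begin{proof}
Let $A=\operatorname{tridiag}(1,2,1)$. Let $E_{xy}=1$ if $x-y$ is even and $0<|x-y|\le n/2$, and let $E_{xy}=0$ otherwise. Take $K=nA\otimes A+E\otimes E$. The matrices $A$ and $E$ are Frobenius orthogonal, and $n\|A\|_F^2>\|E\|_F^2$. Hence the nearest Kronecker product is $nA\otimes A$ \cite{VLP}.

The smallest singular value of $A$ is simple, with unit singular vector $u(x)\propto(-1)^x\sin\frac{\pi(x+1)}{n+1}$. So $u\otimes u$ is omitted whenever $m<N$. All terms of $u^TEu$ are nonnegative, and those from the middle half of the indices sum to at least $cn$. The error is therefore at least $(u^TEu)^2\ge cn^2$.

The symbol of $E$ has modulus at most $Cn/(1+\operatorname{dist}(\xi,n\Z))$. Circulant embedding gives $\sigma_{j+1}(E)\le Cn/j$. Taking $j=\lfloor\sqrt k\rfloor$, we get $\sigma_{k+1}(K)\le16n+\|E\|\sigma_{j+1}(E)\le Cn^2/\sqrt k$.
\end{proof}

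\subsection{A Constraint on Every Orthonormal Basis}\label{sec:entropy}

From now on, $\nu$ is the power of two in $[2n,4n)$. The next lemma assigns a probability distribution on the basis vectors to each point $s+iy$ in a region of the upper half-plane. No vector carries much weight overall, and a typical vector assigned to $s+iy$ cannot decay quickly away from the frequency $s$.

\begin{lemma}\label{entropy}
Let $u_1,\dots,u_n$ be an orthonormal basis of $\C^n$, and let $q\ge1$ be an integer. For $\zeta=s+iy$ with $s\in\T$ and $4q\le y\le\min\{4^q,\nu/(8\pi)\}$, there are probability vectors $\mu_\zeta$, continuous in $\zeta$, such that
\begin{equation}\label{budget}
\iint\mu_\zeta(a)\,\frac{ds\,dy}{y^2}\le\frac{4\pi}q\qquad\text{for every }a,
\end{equation}
and such that $\Delta_\zeta(\xi)=\sum_a\mu_\zeta(a)\log^+\big(\mu_\zeta(a)/|\hat u_a(\xi)|^2\big)$ satisfies
\begin{equation}\label{poisson}
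\int_\R\Delta_\zeta(\xi)\,\frac{y\,d\xi}{y^2+(\xi-s)^2}\le Cq .
\end{equation}
\end{lemma}

\begin{proof}
Each $\hat u_a$ is entire and bounded in the upper half-plane. Using its $q$th derivative, define
\[
b_a(\zeta)=\frac{(2y)^{2q}}{(2q-1)!}\,\big|\hat u_a^{(q)}(\zeta)\big|^2,\qquad
\mu_\zeta(a)=\frac{b_a(\zeta)}{\sum_{a'}b_{a'}(\zeta)} .
\]
Let $\delta=4\pi y/\nu$ and $\varrho(t)=t^{2q}e^{-t}/(2q)!$. Parseval's identity, first in $s$ and then in the basis, gives
\[
\int_\T b_a\,ds=2q\sum_{x=0}^{n-1}|u_a(x)|^2\varrho(x\delta),\qquad
\sum_ab_a=\frac q{2\pi y}\,\delta\sum_{x=0}^{n-1}\varrho(x\delta).
\]
The first identity implies $\int_0^\infty\int_\T b_a\,ds\,dy/y\le1$.

The function $\varrho$ is a unimodal probability density with mean $2q+1$ and maximum at most $1/2$. We have $n\delta\ge4(2q+1)$ and $\delta\le1/2$. By Markov's inequality,
\[
\delta\sum_{x=0}^{n-1}\varrho(x\delta)\ge\int_0^{n\delta}\varrho-\delta\max\varrho\ge\frac12 .
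\]
Hence $\mu_\zeta(a)\le4\pi y\,b_a(\zeta)/q$, and \eqref{budget} follows.

By Cauchy's estimate, there is a point $\zeta_a$ with $|\zeta_a-\zeta|=y/2$ and $b_a(\zeta)\le16^q|\hat u_a(\zeta_a)|^2$. Since $y\le4^q$, the number $\mu=\mu_\zeta(a)$ satisfies $\mu\le e^{7q}|\hat u_a(\zeta_a)|^2$. Let $P_\zeta$ be the Poisson probability measure on $\R$. If $\mu>0$, subharmonicity of $\log|\hat u_a|$ gives
\[
\int\log\frac{\mu}{|\hat u_a|^2}\,dP_{\zeta_a}\le7q .
\]
Now use $\log^+t\le\log t+1/t$ and Harnack's inequality $P_\zeta/3\le P_{\zeta_a}\le3P_\zeta$ to obtain
\[
\mu\int\log^+\frac{\mu}{|\hat u_a|^2}\,dP_\zeta\le21q\mu+9\int|\hat u_a|^2\,dP_\zeta .
\]
Sum over $a$, and recall that $\sum_a|\hat u_a|^2=n/\nu\le1$ on $\R$.
\end{proof}

\subsection{The Point-Spread Function}

We build a symbol with well separated peaks of $H$ different heights. The peaks of each height will project uniformly onto both frequency axes. This prevents either Kronecker factor from specializing to one height.

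Let $M$ be a sufficiently large absolute constant that is a power of two. Let $q$ be a power of two and $H\ge1$ an integer. Put $R=2^q$ and $h_l=2^{l-1}Mq$ for $1\le l\le H$. Below, $h$ ranges over $h_1,\dots,h_H$. Let $X$ be a positive multiple of $h_HR^2$, and assume
\begin{equation}\label{conditions}
R\ge\max\{(4H)^4,h_1\},\qquad X\le\nu/4,\qquad 2^{14}HX^2/R^2\le k<N .
\end{equation}

The lattice
\[
\Gamma=\{(a,b)\in\Z^2:\ b\equiv(R+1)a\pmod{R^2}\}
\]
has index $R^2$ and contains $R^2\Z^2$. Its points are at least $R/2$ apart in the maximum norm. Indeed, if $|a|,|b|<R/2$, then $R\mid b-a$ forces $b=a$, and then $R\mid a$ forces $a=0$. Since $hR^2$ divides $\nu$, we may regard $h\Gamma$ as a subgroup of $\G$.

Set $g_h=|\D_{\nu/(8h)}|^{2h}$ and $w(\gamma)=\prod_{i=1}^2(1-|\gamma_i|/(2X))_+$. Let $K$ have the symbol
\begin{equation}\label{hard}
f=1+\sum_hf_h,\qquad
f_h(\xi)=4^h\sum_{\gamma\in h\Gamma/\nu\Z^2}w(\gamma)\,g_h(\xi_1-\gamma_1)\,g_h(\xi_2-\gamma_2).
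\end{equation}
The \emph{cells of height $h$} are the $(X/hR)^2$ squares $\gamma+[0,h)^2$ with $\gamma\in h\Gamma\cap[0,X)^2$. Because $R+1$ is invertible modulo $R^2$, a uniformly random point in their union has each coordinate uniform on $[0,X)$.

\begin{lemma}\label{example}
The matrix $K$ is a symmetric positive definite blurring matrix with nonnegative PSF. It satisfies $1\le\sigma_{k+1}\le2$ and $\sigma_1\le e^{2h_H}$. On the cells of height $h$ we have $f\ge e^h/4$.
\end{lemma}

\begin{proof}
The polynomial $g_h$ has nonnegative coefficients and degree less than $\nu/8<n/2$. The weight $w$ is an autocorrelation, so it is positive definite on $\G$ and on every subgroup. Thus all Fourier coefficients of $f$ are nonnegative. Since $f\ge1$, the matrix $K$ is symmetric and $K\succeq I$.

For $|t|\le h$ we have $g_h(t)\ge(\sin(\pi/8)/(\pi/8))^{2h}\ge0.9^h$. Also $w\ge1/4$ on $[0,X)^2$. This gives the bound on the cells.

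By \eqref{dirichlet}, $g_h(t)\le\min\{1,(4h/|t|)^{2h}\}$. At most $C4^i$ points of $h\Gamma$ lie within distance $2^ih$ of a given point. Summing over dyadic annuli gives $f_h\le C4^h$ everywhere. It also gives $f_h\le C4^{-h}$ outside the open squares of radius $16h$ about the points $\gamma\in h\Gamma$ with $w(\gamma)>0$. For large $M$, we conclude that $f\le e^{2h_H}$ everywhere, and that $f\le2$ outside all these squares. The squares contain at most
\[
\sum_h16(X/hR)^2(32h)^2=2^{14}HX^2/R^2\le k
\]
grid points. The singular value bounds now follow from circulant embedding.
\end{proof}

\subsection{Arbitrary Factors}

\begin{proposition}\label{main}
Under \eqref{conditions}, let $K$ have the symbol \eqref{hard}. Every approximation \eqref{format}, with arbitrary unitary factors and $\|K-\widehat K\|\le e^{h_1/2}$, satisfies
\[
m\ge c\,(qH)^2\,\frac{HX^2}{R^2}.
\]
\end{proposition}

\begin{proof}
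Let $u_a$ and $v_b$ be the columns of $V_A$ and $V_B$. Apply Lemma~\ref{entropy} to the two bases, obtaining $\mu_\zeta,\Delta_\zeta$ and $\mu'_{\zeta'},\Delta'_{\zeta'}$. We use only points $\zeta=s+iy$ and $\zeta'=s'+iy'$ with $y,y'\in[h_1,h_1\sqrt R]$, which are admissible by \eqref{conditions}. Define
\[
F(\zeta,\zeta')=\sum_{(a,b)\in\Omega}\mu_\zeta(a)\mu'_{\zeta'}(b)\in[0,1].
\]
By \eqref{budget},
\begin{equation}\label{total}
\int F\,\frac{ds\,dy}{y^2}\,\frac{ds'\,dy'}{y'^2}\le m\Big(\frac{4\pi}q\Big)^2 .
\end{equation}
We bound the left side from below in four steps.

\emph{Step 1: omitted columns are small on the cells.} Let $\xi$ lie in a cell of height $h$, and put
\[
t^2=\sum_{(a,b)\notin\Omega}|\hat u_a(\xi_1)\hat v_b(\xi_2)|^2\le1 .
\]
Some unit vector $z$ in the span of the omitted columns has $|\hat z(\xi)|=t$, unless there are no omitted columns, in which case $t=0$. Both partial derivatives of $\hat z$ are bounded by $2$. Hence $|\hat z|\ge t/2$ on a square of side $t/8$ inside the cell. Since $\widehat Kz=0$, equation \eqref{parseval} and Lemma~\ref{example} give
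\[
e^{h/2}\ge z^*Kz\ge2^{-10}e^ht^4 .
\]
For large $M$, this implies $t^2\le e^{-h/5}$.

The omitted pairs with $\mu_\zeta(a)\mu'_{\zeta'}(b)\le e^{h/10}|\hat u_a(\xi_1)\hat v_b(\xi_2)|^2$ therefore have total probability at most $e^{-h/10}$. Markov's inequality bounds the probability of the other omitted pairs. For all $\zeta,\zeta'$ we get
\begin{equation}\label{markov}
1-F(\zeta,\zeta')\le e^{-h/10}+\frac{10}h\big(\Delta_\zeta(\xi_1)+\Delta'_{\zeta'}(\xi_2)\big).
\end{equation}

\emph{Step 2: averaging over the heights.} Fix $y,y'$, and put $\lambda_h=Hyh/h_1$ and $\lambda'_h=Hy'h/h_1$. By \eqref{conditions},
\begin{equation}\label{widths}
\max\{y,h\}\le\lambda_h\le\frac{hR}{16H}\le\frac X4,
\end{equation}
and likewise for $\lambda'_h$ with $y'$. Choose $h$ uniformly among the heights, and then $\xi$ uniformly in the cells of that height. Finally choose $(s,s')$ uniformly in $\xi+[-\lambda_h,\lambda_h]\times[-\lambda'_h,\lambda'_h]$.

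Given $h$, the coordinate $\xi_1$ is uniform on $[0,X)$. Consequently
\[
\mathbb E\,\frac{\Delta_\zeta(\xi_1)}h\le\frac1{2X}\int_{-X/2}^{3X/2}\int_\R\Delta_{s+iy}(t)
\sum_{h:\ \lambda_h\ge|t-s|}\frac1{Hh\lambda_h}\;dt\,ds .
\]
Each term of the inner sum equals $y/(h_1\lambda_h^2)$. The numbers $\lambda_h$ double at each step and are at least $y$. The inner sum is therefore at most
\[
\frac3{h_1}\cdot\frac y{y^2+(t-s)^2}.
\]
By \eqref{poisson}, the expectation is at most $Cq/h_1=C/M$, with $C$ independent of $M$. The same holds in the second coordinate. We now fix $M$ so large that \eqref{markov} gives $\mathbb EF\ge1/2$.

\emph{Step 3: different heights cover nearly disjoint regions.} The number
\[
Z=\Big(\frac X{hR}\Big)^2\lambda_h\lambda'_h=\Big(\frac{XH}{Rh_1}\Big)^2yy'
\]
does not depend on $h$. Let $E_h$ be the union of the rectangles
\[
\gamma+[-2\lambda_h,2\lambda_h]\times[-2\lambda'_h,2\lambda'_h],\qquad\gamma\in h\Gamma\cap[0,X)^2 .
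\]
By \eqref{widths} and the separation of $\Gamma$, these rectangles are disjoint and lie within one period. Thus $E_h$ has area $16Z$. Given $h$, the point $(s,s')$ lies in $E_h$ and has density at most $1/(4Z)$.

Let $h\le h'$. By separation and \eqref{widths}, a rectangle of $E_{h'}$ meets at most $C(1+h'/(hH))^2$ rectangles of $E_h$. Each of these has $(h/h')^2$ times its area. Hence
\[
\operatorname{area}(E_h\cap E_{h'})\le CZ\Big(\frac h{h'}+\frac1H\Big)^2 .
\]
The sum of these areas over all pairs is at most $CZH$. So the unconditional density $\varpi$ of $(s,s')$ satisfies $\int\varpi^2\le C/(HZ)$.

\emph{Step 4: integration over the scales.} By the Cauchy--Schwarz inequality and $F^2\le F$,
\[
\frac14\le\Big(\int_{\T^2}F\varpi\Big)^2\le\frac C{HZ}\int_{\T^2}F\,ds\,ds' .
\]
Integrating over $y,y'\in[h_1,h_1\sqrt R]$, we see that the left side of \eqref{total} is at least
\[
cH\Big(\frac{XH}{Rh_1}\Big)^2\log^2R .
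\]
Since $\log R/h_1=(\log2)/M$ is an absolute constant, the proposition follows.
\end{proof}

\begin{theorem}\label{lower}
There is an absolute constant $\kappa_0$ such that for each $\theta\in(0,1/2]$ there are $c_\theta,N_\theta>0$ with the following property. Let
\[
N=n^2\ge N_\theta,\qquad N^\theta\le k\le N^{1-\theta},\qquad\kappa_0\le\kappa\le\infty .
\]
Then there is a symmetric positive definite blurring matrix $K$, with nonnegative PSF and $\sigma_1\le\kappa\sigma_{k+1}$, such that every approximation \eqref{format} with
\[
\|K-\widehat K\|\le8\min\{\kappa,N\}^{c_\theta}\,\sigma_{k+1}
\]
has $m\ge c_\theta k\Phi^2$. The factors may be any unitary matrices, and the core may have any rank.
\end{theorem}

\begin{proof}
Put $L_0=\min\{\log\kappa,N^{\theta/8}\}$. Let $q$ be the largest power of two with
\begin{equation}\label{qchoice}
q\le\min\Big\{\frac{L_0}{2M},\ \frac\theta8\log_2N\Big\}.
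\end{equation}
Let $H\ge1$ be the largest integer with $2^HMq\le L_0$. Then $2h_H\le\log\kappa$, and $R,h_H\le N^{\theta/8}$.

By taking $\kappa_0$ and $N_\theta$ large, we make $q$ exceed any prescribed absolute constant. If the first term in \eqref{qchoice} is the smaller, then $H=1$. Otherwise $R\ge N^{\theta/16}$ and $H\le\log_2N$. In both cases the first condition in \eqref{conditions} holds.

Let $X$ be the largest multiple of $h_HR^2$ not exceeding $X_0=R\sqrt{k/H}/128$. For large $N$ we have $h_HR^2\le X_0\le\nu/4$. Hence $X_0/2\le X\le X_0$. So \eqref{conditions} holds, and $HX^2/R^2\ge2^{-16}k$.

Lemma~\ref{example} gives $\sigma_1\le\kappa\sigma_{k+1}$. Since $\sigma_{k+1}\le2$ and $q\ge c_\theta\log\min\{\kappa,N\}$, the permitted error is at most $16e^q\le e^{h_1/2}$. Proposition~\ref{main} now gives $m\ge ck(qH)^2$.

It remains to compare $qH$ with $\Phi$. If the first term in \eqref{qchoice} is the smaller, then $L_0=\log\kappa$ for large $N$, and $\Phi\le\log(e\kappa)\le Cq$. Otherwise $c_\theta J\le q\le J$, and
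\[
H\ge c\log(1+L_0/J)\ge c_\theta\log(1+L/J).
\]
The last inequality holds because either $L_0=\log\kappa$ and $L\le2L_0$, or $L_0=N^{\theta/8}$ and $L\le\sqrt N$. In both cases $qH\ge c_\theta\Phi$. Decreasing $c_\theta$ completes the proof.
\end{proof}

\section{Related Work}\label{sec:related}

We are not aware of an earlier result that determines the core size in \eqref{format}. The closest work falls into three groups.

\subsection{Kronecker Approximations}

Van Loan and Pitsianis \cite{VLP} reduced Frobenius-optimal Kronecker approximation to the SVD of a rearranged matrix. Kamm and Nagy \cite{KN} combined Kronecker singular vectors with a diagonal middle factor for image restoration. The column selection and dense core are due to Garvey, Meng and Nagy \cite{GMN}. Their error bounds involve the norms of the discarded blocks, and do not prescribe a core size. Later work connects Kronecker sums with tensor decompositions \cite{KS} and bounds the Kronecker rank of structured matrices \cite{FEK}.

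\subsection{Toeplitz Matrices in Prescribed Bases}

Serra Capizzano and Tyrtyshnikov \cite{ST}, and Noutsos, Serra Capizzano and Vassalos \cite{NSV}, proved limitations of matrix algebra preconditioners for multilevel Toeplitz systems. Those results concern clustering and spectral equivalence for matrices diagonalized by given transforms. Theorem~\ref{lower} concerns low-rank error, and allows both a dense core and transforms adapted to the matrix.

The circulant in Lemma~\ref{distribution} is essentially that of Strang \cite{Str}. Beckermann, Kressner and Wilber \cite{BKW} prove bounds of order $\log n\log(1/\varepsilon)$ for the off-diagonal numerical ranks of Fourier-transformed one-level Toeplitz-like matrices. These support hierarchical representations, which differ from \eqref{format}.

\subsection{Time-Frequency Localization}

That a sharp spatial cutoff produces a logarithmic number of transitional modes is classical \cite{LW}. Israel \cite{Isr} and Israel and Mayeli \cite{IM} bound this number using local trigonometric bases that refine toward the boundary. Our basis uses the same geometry, together with the principle of Beylkin, Coifman and Rokhlin \cite{BCR} that wavelets compress kernels with isolated singularities. The warping $\tau$ lets one basis serve all peak heights at once.

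The multiplier $\chi$ is a finite product of the kind used by Ingham \cite{Ing}, and the peaks are chosen by the Vitali covering argument. Lemma~\ref{entropy} combines a Littlewood--Paley identity with the Poisson--Jensen inequality. The factor $H$ in both theorems reflects the classical restriction that the logarithmic integral places on Fourier decay.

\section{Concluding Remarks}

For $N^\theta\le k\le N^{1-\theta}$ and sufficiently large $N$ and $\kappa$, the worst-case core size needed for error $8\sigma_{k+1}$ has order $k\Phi^2$. In the worst case, adapting the factors to the PSF gains only a factor depending on $\theta$ over a basis that ignores the PSF. We have not optimized the constants or tested the method numerically. Particular PSFs can need much smaller cores; separable ones need only $m=k$.

The lower bound depends on the factors being square and unitary. Suppose instead that they may be the first $n$ rows of the Fourier matrix of order $2n$. By Lemma~\ref{distribution} and circulant embedding, a diagonal core of order $36k$ then attains error $4\sigma_{k+1}$. The selected columns are no longer orthonormal, however, so the SVD of the core is no longer an SVD of the approximation. The factor $\Phi^2$ is the cost of obtaining that property from orthogonal Kronecker factors.

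\end{document}
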